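\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[onehalfspacing]{setspace}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem*{assumption}{Assumption}

\title{Monotone Comparative Statics in the Calvert-Wittman Model beyond Strategic Complementarity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Rodr\'{\i}guez and Zambrano showed that, under log supermodularity and a global single crossing property, expected policy in the extremal equilibria of the Calvert-Wittman model is nondecreasing in the candidates' ideal policies. We keep log supermodularity and show that single crossing is needed only where the distribution $F$ of the median voter violates one of two shape conditions. The first is that $1/F$ and $1/(1-F)$ be convex. The second is that the log-odds of $F$ be concave below its median and convex above it. For positive, continuously differentiable densities on the real line the conditions are exact: a pure equilibrium exists for all log supermodular concave preferences if and only if the first holds, and expected policy is in addition monotone for all such preferences if and only if both hold. Monotonicity can fail even with quadratic preferences, a symmetric log-concave density and a unique equilibrium.
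\end{abstract}

\section{Introduction}

In the model of Downs (1957), candidates want only to win, and their own views leave no trace on policy. Wittman (1977) and Calvert (1985) studied candidates who care about the policy that is enacted. When such candidates are unsure where the median voter is, they offer different platforms, and one can ask how the outcome responds to their preferences.

The question is harder than it looks, because payoffs need not be quasi-concave and platforms need not be strategic complements. Roemer (1997, 2001) obtained pure equilibria under log-concavity conditions on the probability of winning, and Saporiti (2008) obtained mixed equilibria in a model that also allows office motives. Bernhardt, Duggan and Squintani (2009) characterized the unique symmetric equilibrium of a symmetric model. Smirnov and Fowler (2003) used simulations to study changes in the preferences of one party.

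The closest work to ours is Rodr\'{\i}guez and Zambrano (2021), henceforth RZ. They assume strict log supermodularity (SLS) of preferences and a strict single crossing property (SSCP) of expected payoffs. They prove that there are a smallest and a largest equilibrium, that in each of them a candidate's platform is nondecreasing in that candidate's ideal policy, and that expected policy is nondecreasing in both ideal policies. The last conclusion can fail when candidates cannot commit, so it suggests a test for commitment. SSCP, however, restricts preferences and beliefs jointly, and it excludes standard cases. We show that it fails for the quadratic preferences and triangular beliefs that RZ use to illustrate the absence of commitment. In their closing discussion of extensions, RZ ask which assumptions on beliefs could replace theirs.

We determine what can replace SSCP in the one-dimensional model. The idea is to follow the \emph{cutpoint}, the midpoint of the two platforms. When one candidate moves right, the other may answer by moving left, but never by enough to lower the cutpoint. This holds for all concave preferences and all beliefs $F$. A backward response of this kind can do harm in only two ways. It can destroy an equilibrium where the first candidate's best response jumps, which convexity of $1/F$ and $1/(1-F)$ rules out. And it can reverse the change in expected policy when it comes from the favorite to win, which a curvature condition on $\log\left(F/(1-F)\right)$ rules out.

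Theorems \ref{platforms} and \ref{policy} accordingly keep SLS and ask for single crossing only at cutpoints where these shape conditions fail. They contain Theorem 1 and Corollary 1 of RZ and need no differentiability. For uniform, normal or logistic beliefs they need no single crossing assumption at all. Theorem \ref{exact} is a converse for positive $C^1$ densities on the real line. There the first shape condition is necessary and sufficient for a pure equilibrium to exist for all SLS preferences, and the two together are necessary and sufficient for the conclusions of RZ to hold for all SLS preferences. We also give conditions for uniqueness, and the exact condition for monotonicity under quadratic preferences and smooth beliefs on the line that satisfy the first shape condition.

Several of our tools are borrowed. Working with an aggregate of the strategies is familiar from oligopoly theory (Novshek, 1985; Amir and Lambson, 2000; Acemoglu and Jensen, 2013), and our comparison of extremal crossing points follows Milgrom and Roberts (1994). Convexity of a reciprocal is the condition that Caplin and Nalebuff (1991) use to obtain quasi-concave profits. In its two-sided form it is the regularity condition of Myerson and Satterthwaite (1983). For symmetric $F$, the log-odds condition compares $F$ with the logistic distribution in the order of van Zwet (1964). The fact that a best response lies on the rising part of the expected policy function is due to RZ, and we use it repeatedly.

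Section \ref{setting} describes the model and states the results, and Section \ref{conclusions} concludes. The proofs follow the references.

\section{Setting}\label{setting}

The policy space $T$ is a nondegenerate closed interval, bounded or not. RZ take $T=[0,1]$. A candidate with ideal policy $t$ receives $u(x,t)$ if policy $x$ is enacted. The function $u:T^2\to\mathbb R$ is continuous, and $u(\cdot,t)$ is strictly concave with its maximum at $t$. Candidates $l$ and $r$ have ideal policies $t_l<t_r$ and choose platforms $x$ and $y$, respectively. We write $u_i=u(\cdot,t_i)$.

The ideal policy of the median voter has a continuous distribution function $F$ with support $T$ and median $\mu$. On the interior of $T$ let
\[
S=1-F,\qquad \Lambda=\log(F/S).
\]
The cutpoint of $(x,y)$ is $c=(x+y)/2$, and that of $(x',y')$ is denoted $c'$. Candidate $l$ wins with probability $P(x,y)$, equal to $F(c)$ if $x<y$, to $1/2$ if $x=y$, and to $S(c)$ if $x>y$. Expected payoff and expected policy are
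\begin{align*}
U_t(x,y)&=P(x,y)u(x,t)+(1-P(x,y))u(y,t),\\
\pi(x,y)&=P(x,y)x+(1-P(x,y))y.
\end{align*}
The following assumptions are imposed only where we say so. The first is that of RZ.

\begin{assumption}[SLS]
If $t<t'\le x<x'<y$ or $y<x<x'\le t<t'$, then
\[
\frac{u(x',t')-u(y,t')}{u(x,t')-u(y,t')}>\frac{u(x',t)-u(y,t)}{u(x,t)-u(y,t)}.
\]
\end{assumption}

Quadratic preferences, $u(x,t)=-(x-t)^2$, satisfy SLS. The other assumption of RZ, SSCP, requires that for all $x<x'<y<y'$,
\begin{align}
U_t(x',y)\ge U_t(x,y)&\ \Rightarrow\ U_t(x',y')>U_t(x,y') &&\text{if }t\le x,\label{scl}\\
U_t(x',y)\ge U_t(x',y')&\ \Rightarrow\ U_t(x,y)>U_t(x,y') &&\text{if }t\ge y'.\label{scr}
\end{align}
We use a local version. Candidate $l$ (respectively $r$) has \emph{single crossing at $z$} if, for each $t$, implication \eqref{scl} (respectively \eqref{scr}) holds whenever $c$ and $c'$ are close enough to $z$.

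Let $I_l$ be the set of interior points of $T$ at which $1/F$ lies strictly above one of its chords, and define $I_r$ in the same way from $1/S$. We call $F$ \emph{regular} if both sets are empty, that is, if $1/F$ and $1/S$ are convex.

\begin{assumption}[A]
Candidate $r$ has single crossing at each point of $I_l$, and candidate $l$ at each point of $I_r$.
\end{assumption}

Let $D_l$ be the set of interior points $z<\mu$ that have no neighborhood on which $\Lambda$ is concave. Let $D_r$ be the set of interior points $z>\mu$ that have no neighborhood on which $\Lambda$ is convex. We say that $F$ satisfies the \emph{log-odds condition} if both sets are empty, that is, if $\Lambda$ is concave below $\mu$ and convex above $\mu$.

\begin{assumption}[B]
Candidate $r$ has single crossing at each point of $D_l$, and candidate $l$ at each point of $D_r$.
\end{assumption}

SSCP implies both A and B. Assumption A is vacuous for regular beliefs, and B is vacuous under the log-odds condition.

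Beliefs are regular if $F$ and $S$ are log-concave, and hence if there is a log-concave density (Bagnoli and Bergstrom, 2005). The log-odds condition holds for the uniform distribution on $[0,1]$, where $\Lambda'(z)=1/(z(1-z))$, and for the logistic, where $\Lambda$ is affine. It also holds for the standard normal. There $\Lambda'(z)=\nu(z)+\nu(-z)$, where the hazard rate $\nu$ is convex (Sampford, 1953), so $\Lambda'$ is even and convex.

\subsection{The game with commitment}

The candidates choose platforms simultaneously, candidate $i$ maximizes $U_{t_i}$, and the winner's platform is enacted. Equilibrium always means Nash equilibrium in pure strategies. Reflecting the policy space exchanges the candidates and preserves each of our assumptions, so every statement about $l$ has a mirror image for $r$.

\subsubsection{Best responses}

Let $\varphi_l$ and $\varphi_r$ be the best response correspondences. The first lemma collects Lemmas 1 and 2 and Theorem 2 of RZ.

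\begin{lem}[RZ]\label{basic}
\emph{(i)} $\varphi_l(t_l)=\{t_l\}$, and for $y>t_l$ the set $\varphi_l(y)$ is a nonempty compact subset of $[t_l,y)$.
\emph{(ii)} Every equilibrium has $t_l\le x<y\le t_r$.
\emph{(iii)} If $y>t_l$, $x\in\varphi_l(y)$ and $x'>x$, then $\pi(x',y)>\pi(x,y)$.
\end{lem}

Best responses need not be monotone, but the cutpoints they produce are.

\begin{lem}\label{cut}
If $t_l\le y<y'$, $x\in\varphi_l(y)$ and $x'\in\varphi_l(y')$, then $c\le c'$. The same conclusion holds if $x<x'\le t_r$, $y\in\varphi_r(x)$ and $y'\in\varphi_r(x')$.
\end{lem}

\subsubsection{Nash equilibria}

\begin{prop}\label{exist}
Any two equilibria are ordered coordinatewise. If A holds, there is an equilibrium, and there are a smallest and a largest one.
\end{prop}

The two coincide under conditions that are common in applications. No symmetry is required.

\begin{prop}\label{unique}
Let $u(x,t)=-\ell(x-t)$ with $\ell$ differentiable, and assume SLS. If $F$ and $S$ are log-concave and differentiable on the interior of $T$, there is exactly one equilibrium.
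\end{prop}

\subsubsection{Equilibrium comparative statics}

\begin{thm}\label{platforms}
Assume SLS and A. In the smallest equilibrium, and also in the largest, $x$ is nondecreasing in $t_l$, $y$ is nondecreasing in $t_r$, and the probability that $l$ wins is nondecreasing in both $t_l$ and $t_r$.
\end{thm}

The opponent's platform may move in the opposite direction, so the effect on expected policy does not follow from Theorem \ref{platforms}. It is the subject of our main result.

\begin{thm}\label{policy}
Assume SLS and A, and let $t_l<t_l'<t_r$. Let $(x,y)$ and $(x',y')$ be the smallest equilibria at $(t_l,t_r)$ and $(t_l',t_r)$, or let both be the largest. Then $\pi(x,y)\le\pi(x',y')$ if either
\begin{itemize}
\item[(i)] $P(x',y')\ge 1/2$, or
\item[(ii)] B holds.
\end{itemize}
Hence, under SLS, A and B, expected policy in the smallest and in the largest equilibrium is nondecreasing in both $t_l$ and $t_r$.
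\end{thm}

\begin{cor}\label{shape}
If $F$ is regular and satisfies the log-odds condition, then for every $u$ satisfying SLS the smallest and largest equilibria exist, and their expected policies are nondecreasing in both ideal policies.
\end{cor}

The local form of the assumptions is useful even when Corollary \ref{shape} does not apply. Take the example of RZ, in which $T=[0,1]$, $u$ is quadratic, and the density is triangular with mode $1/2$. These beliefs are regular. Below the median $F(z)=2z^2$ and $\Lambda'(z)=2/(z-2z^3)$, so $D_l=[1/\sqrt6,1/2)$. For $x<y$ and $c<1/2$,
\[
U_t(x,y)=u(x,t)+2(y-x)(1-2c^2)(t-c),\qquad
\frac{\partial^2U_t}{\partial x\,\partial y}=2(y-x)(3c-t).
\]
The cross derivative is positive for $1/3<c<1/2$, so $r$ has single crossing on $D_l$. By symmetry B holds, and Theorem \ref{policy} applies.

Yet SSCP fails in this example. With $t_r=1$, the best response $y^*$ to $x=0$ maximizes the strictly log-concave function $(1-y^2/2)(2y-y^2)$. The derivative of this function at $2/3$ is $-2/27$, so $0<y^*<2/3$. For small $x'>0$ there are therefore $y<y'$ near $y^*$ with $U_1(x',y)=U_1(x',y')$. The cross derivative is negative near $(0,y^*)$, so $U_1(0,y)<U_1(0,y')$, contrary to \eqref{scr}.

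\subsection{When monotonicity fails}

On the real line, neither shape condition in Corollary \ref{shape} can be weakened within the class of smooth beliefs.

\begin{thm}\label{exact}
Let $T=\mathbb R$ and let $F$ have a positive, continuously differentiable density $f$.
\begin{itemize}
\item[(a)] An equilibrium exists for every $u$ satisfying SLS and all $t_l<t_r$ if and only if $F$ is regular.
\item[(b)] If $F$ is regular and violates the log-odds condition, then there are a $u$ satisfying SLS and an increase in one candidate's ideal policy such that every equilibrium after the increase has a strictly lower expected policy than every equilibrium before it.
\end{itemize}
Thus the conclusion of Corollary \ref{shape} holds if and only if $F$ is regular and satisfies the log-odds condition.
\end{thm}

The log-odds condition says that $f/(FS)$ is nonincreasing below the median and nondecreasing above it. For quadratic preferences alone, the exact condition differs only in an exponent.

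\begin{prop}\label{quad}
Let $T=\mathbb R$, let $u$ be quadratic, and let $F$ be regular with a positive, continuously differentiable density $f$. Then the equilibrium is unique. Its expected policy is nondecreasing in both ideal policies if and only if $f/(FS)^2$ is nonincreasing below $\mu$ and nondecreasing above $\mu$. In particular, monotonicity fails for some ideal policies whenever $f'(\mu)\neq0$.
\end{prop}

The calculation behind this result also yields a counterexample on $[0,1]$. Put
\[
J(z)=z-\frac{S(z)}{f(z)},\qquad K(z)=z+\frac{F(z)}{f(z)},\qquad h=\frac{y-x}{2}.
\]
With quadratic preferences the first order conditions are
\begin{equation}\label{foc}
\frac1h=\frac{f(c)}{F(c)}+\frac1{c-t_l}=\frac{f(c)}{S(c)}+\frac1{t_r-c}.
\end{equation}
Fix $t_r$ and let $b=hf/S$, with all functions evaluated at $c$. The condition of $r$ gives $dh/dc=-(J'b^2+1-2b)$. Since $\pi=c+h(S-F)$,
\begin{equation}\label{slope}
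\frac{d\pi}{dc}=2F(1-b)-(S-F)J'b^2.
\end{equation}

Now let $T=[-n,n]$, with density proportional to $e^{-|z|}$. Choose $c$ with $F(c)=2/5$, set $h=0.99$, and define $t_l$ and $t_r$ by \eqref{foc}. As $n\to\infty$ we have $c\to\log(4/5)$, $f(c)\to2/5$, $J'(c)\to7/2$, $b\to0.66$, $c-t_l\to99$ and $t_r-c\to99/34$. So both ideal policies lie in $T$ for large $n$. Each candidate's gain over the opponent's platform is log-concave on the range allowed by Lemma \ref{basic}(i), so \eqref{foc} describes an equilibrium. It is unique by Proposition \ref{unique}. If $c$ rises slightly with $t_r$ fixed, then $h$ and $f/F$ fall, so the corresponding $t_l$ rises. But the right side of \eqref{slope} tends to $0.272-0.30492<0$. Rescaling to $[0,1]$ gives an example with a symmetric log-concave density in which a rise in $t_l$ lowers expected policy.

\section{Conclusions}\label{conclusions}

Under SLS, the comparative statics of RZ do not require platforms to be strategic complements everywhere. Complementarity is needed only where beliefs are irregular or their log-odds have the wrong curvature. For positive $C^1$ densities on the line, the two shape conditions describe exactly the beliefs for which the results hold for all SLS preferences.

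This bears on the use of the model to test for commitment. A negative response of expected policy to an ideal policy can arise under full commitment and with conventional functional forms. Under SLS and regular beliefs, however, a move toward the opponent can have this effect in the extremal equilibria only if the candidate who moves is the underdog both before and after. A test based on the preferences of the favorite therefore needs weaker assumptions than one that pools both candidates.

Our necessity results use the whole real line. On a bounded policy space the shape conditions are sufficient, and we do not claim that they are necessary. We have also left aside mixed strategies, valence and multidimensional policies.

\section{References}

Acemoglu, Daron and Martin K. Jensen (2013), ``Aggregate Comparative Statics,'' Games and Economic Behavior 81, 27-49.

Amir, Rabah and Val E. Lambson (2000), ``On the Effects of Entry in Cournot Markets,'' Review of Economic Studies 67, 235-254.

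Bagnoli, Mark and Ted Bergstrom (2005), ``Log-Concave Probability and Its Applications,'' Economic Theory 26, 445-469.

Bernhardt, Dan, John Duggan and Francesco Squintani (2009), ``The Case for Responsible Parties,'' American Political Science Review 103, 570-587.

Calvert, Randall (1985), ``Robustness of the Multidimensional Voting Model: Candidate Motivations, Uncertainty, and Convergence,'' American Journal of Political Science 29, 69-95.

Caplin, Andrew and Barry Nalebuff (1991), ``Aggregation and Imperfect Competition: On the Existence of Equilibrium,'' Econometrica 59, 25-59.

Downs, Anthony (1957), An Economic Theory of Democracy. New York: Harper.

Ekeland, Ivar (1974), ``On the Variational Principle,'' Journal of Mathematical Analysis and Applications 47, 324-353.

Milgrom, Paul and John Roberts (1994), ``Comparing Equilibria,'' American Economic Review 84, 441-459.

Myerson, Roger and Mark Satterthwaite (1983), ``Efficient Mechanisms for Bilateral Trading,'' Journal of Economic Theory 29, 265-281.

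Novshek, William (1985), ``On the Existence of Cournot Equilibrium,'' Review of Economic Studies 52, 85-98.

Rodr\'{\i}guez, Francisco and Eduardo Zambrano (2021), ``Monotone Comparative Statics in the Calvert-Wittman Model,'' arXiv:2107.07910.

Roemer, John (1997), ``Political-Economic Equilibrium When Parties Represent Constituents: The Unidimensional Case,'' Social Choice and Welfare 14, 479-502.

Roemer, John (2001), Political Competition. Cambridge: Harvard University Press.

Sampford, M. R. (1953), ``Some Inequalities on Mill's Ratio and Related Functions,'' Annals of Mathematical Statistics 24, 130-132.

Saporiti, Alejandro (2008), ``Existence and Uniqueness of Nash Equilibrium in Electoral Competition Games: The Hybrid Case,'' Journal of Public Economic Theory 10, 827-857.

Smirnov, Oleg and James H. Fowler (2003), ``Moving with the Mandate: Policy-Motivated Parties in Dynamic Political Competition,'' working paper.

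van Zwet, Willem R. (1964), Convex Transformations of Random Variables. Amsterdam: Mathematisch Centrum.

Wittman, Donald (1977), ``Candidates with Policy Preferences: A Dynamic Model,'' Journal of Economic Theory 14, 180-189.

\section{Proofs}

Candidate $l$ maximizes the \emph{gain} $P(x,y)(u_l(x)-u_l(y))$, and $r$ maximizes the gain $(1-P(x,y))(u_r(y)-u_r(x))$. Both are continuous in $(x,y)$, because the second factor vanishes where $P$ jumps.

The proofs of Lemma \ref{basic}(i) and (ii), Lemma \ref{cut} and Claim \ref{chain} use only that $u_i$ is concave with unique maximizer $t_i$. We will apply them in this generality when proving Theorem \ref{exact}.

\begin{proof}[Proof of Lemma \ref{basic}]
We recall the arguments of RZ, which do not depend on $T$ being bounded. If $y=t_l$, every $x\ne t_l$ has a negative gain. If $y\neq t_l$, the gain is positive at $t_l$ and nonpositive at $y$ and beyond $y$. A platform on the far side of $t_l$ from $y$ has a lower probability of winning and a lower utility than $t_l$. So best responses lie between $t_l$, included, and $y$, excluded. This gives (i).

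In an equilibrium with $y\le t_l$ we would have $y\le x\le t_l<t_r$, whereas $r$'s best response requires $y>x$. So $y>t_l$, and likewise $x<t_r$. Now (i) and its mirror image give (ii).

Part (iii) is clear if $x'\ge y$. If $x<x'<y$, optimality and strict concavity give
\[
\frac{P(x,y)}{P(x',y)}\ge\frac{u_l(x')-u_l(y)}{u_l(x)-u_l(y)}>\frac{y-x'}{y-x},
\]
and the result follows from $\pi(x,y)=y-P(x,y)(y-x)$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{cut}]
By reflection it suffices to treat $l$. Suppose that $\delta=2(c-c')>0$. Then $t_l\le x'<x'+\delta<x<y<y'$. Against $y$, platform $x$ is at least as good as $x-\delta$, whose cutpoint is $c'$. Against $y'$, platform $x'$ is at least as good as $x'+\delta$, whose cutpoint is $c$. Therefore
\[
\frac{u_l(x-\delta)-u_l(x)}{u_l(x)-u_l(y)}\le\frac{F(c)}{F(c')}-1\le\frac{u_l(x')-u_l(x'+\delta)}{u_l(x'+\delta)-u_l(y')}.
\]
All four utility differences are positive. By concavity, the numerator on the right is at most that on the left. The denominator on the right is strictly larger than that on the left. This is a contradiction.
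\end{proof}

Call $(x,y)\in[t_l,t_r]^2$ a \emph{relaxed equilibrium} if $x\in\operatorname{conv}\varphi_l(y)$ and $y\in\operatorname{conv}\varphi_r(x)$. By Lemma \ref{basic}, every equilibrium is a relaxed equilibrium, and every relaxed equilibrium has $x<y$. Lemma \ref{cut} extends at once to the convex hulls.

\begin{claim}\label{chain}
Any two relaxed equilibria are ordered coordinatewise.
\end{claim}

\begin{proof}
Otherwise there are two with $x'<x<y<y'$. Lemma \ref{cut} gives $c\le c'$ when applied to $l$, and $c'\le c$ when applied to $r$. Hence all the inequalities in
\[
x+y\le\max\varphi_l(y)+y\le\min\varphi_l(y')+y'\le x'+y'
\]
are equalities, so $x\in\varphi_l(y)$ and $x'\in\varphi_l(y')$.

For small $\delta>0$ put $d_-=F(c)-F(c-\delta/2)$ and $d_+=F(c+\delta/2)-F(c)$. Both are positive. Comparing $x$ with $x-\delta$, and $x'$ with $x'+\delta$, gives
\begin{align*}
d_-\,[u_l(x)-u_l(y)]&\ge F(c-\delta/2)\,[u_l(x-\delta)-u_l(x)],\\
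d_+\,[u_l(x')-u_l(y')]&\le F(c+\delta/2)\,[u_l(x')-u_l(x'+\delta)].
\end{align*}
By concavity of $u_l$ and continuity of $F$,
\[
\limsup_{\delta\downarrow0}\frac{d_+}{d_-}\le\frac{u_l(x)-u_l(y)}{u_l(x')-u_l(y')}<1.
\]
The mirror argument for $r$ gives $\limsup d_-/d_+<1$, a contradiction.
\end{proof}

We shall move along the set
\[
\Gamma=\{(x,y):t_l\le x\le t_r,\ y\in\operatorname{conv}\varphi_r(x)\}.
\]
It is the graph of an upper hemicontinuous correspondence whose values are compact intervals, so it is compact and connected. By Lemma \ref{cut}, $x$ and $c$ never move in opposite directions on $\Gamma$. Thus $x+c$ is a continuous injection on $\Gamma$, and hence a homeomorphism onto a compact interval. We order $\Gamma$ by this parameter. Both $x$ and $c$ are nondecreasing along $\Gamma$. The first point has $x=t_l$, and the last is $(t_r,t_r)$.

Call a point of $\Gamma$ \emph{low} if $x<\min\varphi_l(y)$, and \emph{high} if $x>\max\varphi_l(y)$. The remaining points are exactly the relaxed equilibria.

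\begin{claim}\label{arc}
There are a first and a last relaxed equilibrium on $\Gamma$, and they are the coordinatewise smallest and largest relaxed equilibria. All points before the first are low, and all points after the last are high.
\end{claim}

\begin{proof}
By upper hemicontinuity of $\varphi_l$, the low points and the high points form disjoint open subsets of $\Gamma$. So an arc that contains no relaxed equilibrium is entirely low or entirely high. By Lemma \ref{basic}(i), the first point of $\Gamma$ is not high and the last point is high. Hence the relaxed equilibria form a nonempty compact set, and the arcs before and after it are as stated. By Claim \ref{chain}, the order of $\Gamma$ agrees on this set with the coordinatewise order.
\end{proof}

The next claim is the main step.

\begin{claim}\label{local}
Let $p\in\Gamma$ have cutpoint $c$.
\begin{itemize}
\item[(a)] If $r$ has single crossing at $c$, the second coordinate is nondecreasing along $\Gamma$ in a neighborhood of $p$.
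\item[(b)] Suppose that $p=(x,y)$ is not low, $x<t_r$, $c\notin I_l$, and $\Lambda$ is concave near $c$. Then every $(x',y')\in\Gamma$ that follows $p$ closely enough has $y'\ge y$.
\end{itemize}
\end{claim}

\begin{proof}
Consider any $(x,y)$ that precedes $(x',y')$ on $\Gamma$, with $y'<y$. Since $c\le c'$, we have $x<x'$. Also $x'\le y'<t_r$. Put $y^+=\max\varphi_r(x)$ and $y^-=\min\varphi_r(x')$. Lemmas \ref{basic} and \ref{cut} give
\begin{equation}\label{descent}
x<x'<y^-\le y'<y\le y^+\le y^-+(x'-x).
\end{equation}

(a) If both points are close to $p$, then by \eqref{descent} so are $(x,y^-)$ and $(x',y^+)$. As $U_{t_r}(x',y^-)\ge U_{t_r}(x',y^+)$, single crossing gives $U_{t_r}(x,y^-)>U_{t_r}(x,y^+)$. This contradicts $y^+\in\varphi_r(x)$.

(b) We first show that the function $\Psi(z)=F(z)(y-z)$ satisfies
\begin{equation}\label{psi}
\Psi(z)\le\Psi(c)\qquad\text{for }c<z<y.
\end{equation}
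Since $p$ is not low, $l$ has a best response to $y$ with cutpoint $c_0\le c$. Lemma \ref{basic}(iii) says that $\Psi(z)<\Psi(c_0)$ for $c_0<z<y$. This proves \eqref{psi} if $c_0=c$. If $c_0<c$, it gives $\Psi(c_0)>\Psi(c)$. Should \eqref{psi} then fail at $z$, the function $1/F$ would lie strictly below the affine function $(y-\cdot)/\Psi(c)$ at $c_0$ and at $z$, and would equal it at $c$. That would put $c$ in $I_l$. So \eqref{psi} holds.

Suppose now that points $(x',y')$ with $y'<y$ follow $p$ arbitrarily closely. By \eqref{descent}, $y^+=y$, so $y\in\varphi_r(x)$. For any such point, set
\[
e=\frac{y-y^-}{2}>0,\qquad z=\frac{x'+y}{2}\in(c,y),\qquad w=u_r(y)-u_r(y^-)>0,
\]
and let $\Delta=u_r(y)-u_r(x)$ and $\Delta'=u_r(y)-u_r(x')$. Candidate $r$ weakly prefers $y$ to $y^-$ against $x$, and $y^-$ to $y$ against $x'$. These two facts read
\begin{equation}\label{revealed}
1-\frac{S(c)}{S(c-e)}\le\frac w\Delta,\qquad 1-\frac{S(z)}{S(z-e)}\ge\frac w{\Delta'}.
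\end{equation}
Strict concavity of $u_r$ and \eqref{psi} give
\[
\frac{\Delta'}{\Delta}<\frac{y-x'}{y-x}=\frac{y-z}{y-c}\le\frac{F(c)}{F(z)}.
\]
Together with \eqref{revealed}, this yields
\[
\frac1{F(z)}\left(1-\frac{S(z)}{S(z-e)}\right)>\frac1{F(c)}\left(1-\frac{S(c)}{S(c-e)}\right).
\]
The left side equals
\[
1-\frac{F(z-e)S(z)}{S(z-e)F(z)}=1-\exp\bigl(\Lambda(z-e)-\Lambda(z)\bigr),
\]
and the same identity holds at $c$. Hence $\Lambda(z)-\Lambda(z-e)>\Lambda(c)-\Lambda(c-e)$, with $z>c$. As $(x',y')\to p$ we have $z\to c$ and, by \eqref{descent}, $e\to0$. This contradicts the concavity of $\Lambda$ near $c$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{exist}]
The first assertion follows from Claim \ref{chain}. For the second, it suffices to show that the smallest and largest relaxed equilibria are equilibria. Let $p=(x,y)$ be one of them, and suppose that $x\notin\varphi_l(y)$. Then
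\[
x_1:=\min\varphi_l(y)<x<\max\varphi_l(y)=:x_2.
\]
Let $c_i=(x_i+y)/2$, let $G>0$ be $l$'s maximal gain against $y$, and put $g(z)=u_l(2z-y)-u_l(y)$. On $[c_1,c_2]$ we have $1/F\ge g/G$, with equality at the endpoints. Since $g$ is strictly concave, $c\in I_l$. By A and Claim \ref{local}(a), the second coordinate is nondecreasing along $\Gamma$ near $p$. Also $p$ is not an endpoint of $\Gamma$, since $t_l<x<t_r$.

A point $(x',y')$ just after $p$ thus has $y'\ge y$, and Lemma \ref{cut} gives $\max\varphi_l(y')\ge x_2-(y'-y)>x'$. So it is not high. A point just before $p$ has $y'\le y$ and $\min\varphi_l(y')\le x_1+(y-y')<x'$. So it is not low. By Claim \ref{arc}, $p$ is neither the largest nor the smallest relaxed equilibrium, a contradiction.

Hence $x\in\varphi_l(y)$ at both extremal relaxed equilibria. By reflection, $y\in\varphi_r(x)$ at both as well.
\end{proof}

\begin{proof}[Proof of Proposition \ref{unique}]
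Beliefs are regular, so an equilibrium exists. Since $\log F$ is concave and strictly increasing, $f=F'$ is positive. Since $\ell'(0)=0$, it follows that $x>t_l$ in equilibrium. The first order condition of $l$ is
\[
\frac{f(c)}{2F(c)}=R(x,y,t_l),\qquad R(x,y,t):=\frac{\ell'(x-t)}{\ell(y-t)-\ell(x-t)}.
\]
On $t<x<y$, the function $R$ is strictly increasing in $x$. It is also strictly decreasing in $t$. Indeed, for $t<t'<x$, SLS says that
\[
\frac{u(x,t')-u(w,t')}{u(x,t)-u(w,t)}
\]
is strictly increasing in $w>x$. Its limit as $w\downarrow x$ is therefore less than its value at $w=y$, which is the inequality $R(x,y,t')<R(x,y,t)$.

Let $(x,y)\le(x',y')$ be distinct equilibria. By reflection we may assume that $x'-x\ge d:=y'-y$. Then
\[
R(x',y',t_l)\ge R(x+d,y+d,t_l)\ge R(x+d,y+d,t_l+d)=R(x,y,t_l).
\]
The first inequality is strict if $d=0$, and the second is strict if $d>0$. As $c'>c$ and $f/F$ is nonincreasing, this contradicts the first order conditions.
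\end{proof}

\begin{proof}[Proof of Theorem \ref{platforms}]
Let $t_l<t_l'<t_r$. As in RZ, SLS orders the best responses: if $x$ and $x'$ are best responses to $y\ge t_l'$ for $t_l$ and $t_l'$, then $x\le x'$. For otherwise $t_l'\le x'<x<y$, and
\[
\frac{P(x',y)}{P(x,y)}\le\frac{u(x,t_l)-u(y,t_l)}{u(x',t_l)-u(y,t_l)}<\frac{u(x,t_l')-u(y,t_l')}{u(x',t_l')-u(y,t_l')}\le\frac{P(x',y)}{P(x,y)}.
\]

The curve $\Gamma'$ of the game $(t_l',t_r)$ is the terminal arc of $\Gamma$ on which $x\ge t_l'$. By the ordering just shown, an equilibrium for $t_l'$ is not low for $t_l$. By Claim \ref{arc}, it does not precede the smallest equilibrium for $t_l$. Similarly, an equilibrium for $t_l$ either precedes all of $\Gamma'$, or lies on $\Gamma'$ and is not high for $t_l'$. In either case it does not follow the largest equilibrium for $t_l'$.

So each extremal equilibrium moves weakly forward along $\Gamma$, and its $x$ and $c$ weakly rise. The statements about $t_r$ follow by reflection.
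\end{proof}

\begin{proof}[Proof of Theorem \ref{policy}]
Write $p=(x,y)$ and $p'=(x',y')$. We have just seen that $x\le x'$, that $c\le c'$, and that $p'$ does not precede $p$ and is not low for $t_l$. If $y\le y'$, then Lemma \ref{basic}(iii) and its mirror image give
\begin{equation}\label{steps}
\pi(x,y)\le\pi(x',y)\le\pi(x',y').
\end{equation}

(i) It remains to treat $y'<y$. Put $x''=2c'-y$, so that $x\le x''<y$. By Lemma \ref{basic}(iii) and $F(c')\ge1/2$,
\begin{align*}
\pi(x,y)\le\pi(x'',y)&=c'+(y-c')(1-2F(c'))\\
&\le c'+(y'-c')(1-2F(c'))=\pi(x',y').
\end{align*}

(ii) By (i) we may assume that $c'<\mu$, and by \eqref{steps} it suffices to prove $y\le y'$. We work in the game $(t_l,t_r)$. Let $q$ be the last relaxed equilibrium that does not follow $p'$, and let $y_q$ be its second coordinate. Claim \ref{chain} gives $y_q\ge y$, so we are done if $q=p'$.

Otherwise the arc $(q,p']$ contains no relaxed equilibrium, and $p'$ is not low. So no point of $[q,p']$ is low. Each point of this arc has first coordinate below $t_r$ and cutpoint below $\mu$. If its cutpoint is in $I_l\cup D_l$, then A and B allow us to apply Claim \ref{local}(a). If not, Claim \ref{local}(b) applies. Either way, the points that follow it closely have a second coordinate at least as large as its own. By compactness there is a last point of $[q,p']$ whose second coordinate is at least $y_q$, and it can only be $p'$. Thus $y'\ge y_q\ge y$.

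Monotonicity in $t_r$ follows by reflection.
\end{proof}

Corollary \ref{shape} is the case in which A and B are vacuous.

From now on $T=\mathbb R$, and $f$ is positive and continuously differentiable. Differentiation gives
\begin{equation}\label{ident}
\begin{gathered}
\left(\frac1F\right)''=\frac{f^2K'}{F^3},\qquad
\left(\frac1S\right)''=\frac{f^2J'}{S^3},\\
FJ'+SK'=2,\qquad
J'-\frac1F=\frac{FS^2}{f^2}\,\Lambda''.
\end{gathered}
\end{equation}
In particular, $F$ is regular if and only if $J'\ge0$ and $K'\ge0$.

We build counterexamples with piecewise linear utilities and then perturb them. Given strictly increasing functions $L$ and $V$ on $\mathbb R$, with $L$ convex and $V$ concave, define for $\varepsilon\ge0$
\[
u^\varepsilon(x,t)=-\varepsilon(x-t)^2+
\begin{cases}
L(t)-L(x)&\text{if }x\ge t,\\
V(x)-V(t)&\text{if }x\le t.
\end{cases}
\]

\begin{claim}\label{embed}
For $\varepsilon>0$, the function $u^\varepsilon$ satisfies the standing assumptions and SLS. For fixed $t_l<t_r$, its equilibria lie in $[t_l,t_r]^2$, and each of their limit points as $\varepsilon\downarrow0$ is an equilibrium for $u^0$.
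\end{claim}

\begin{proof}
The function $u^0$ is continuous, and $u^0(\cdot,t)$ is concave with unique maximizer $t$. This gives the standing assumptions for $\varepsilon>0$.

Let $t<t'$, and let $g_t(z)=|\partial u^\varepsilon(z,t)/\partial z|$, which is defined almost everywhere. Then
\[
\frac{g_{t'}(z)}{g_t(z)}=
\begin{cases}
1-\dfrac{2\varepsilon(t'-t)}{L'(z)+2\varepsilon(z-t)}&\text{if }z>t',\\[3mm]
1+\dfrac{2\varepsilon(t'-t)}{V'(z)+2\varepsilon(t-z)}&\text{if }z<t,
\end{cases}
\]
which is strictly increasing on each of the two ranges. The ratio in SLS is $\int_{x'}^yg_t\big/\int_x^yg_t$ in the first case and $\int_y^{x'}g_t\big/\int_y^xg_t$ in the second. Each rises strictly when $g_t$ is multiplied by a positive, strictly increasing function. This proves SLS.

The last assertion follows from Lemma \ref{basic}(ii) and the continuity of payoffs in $(x,y,\varepsilon)$.
\end{proof}

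Given $c_0\in\mathbb R$ and $h>0$, let $F_0$, $S_0$ and $f_0$ denote values at $c_0$, and put
\[
x_0=c_0-h,\qquad y_0=c_0+h,\qquad M=S_0/f_0,\qquad N=F_0/f_0.
\]
The next claim gives $r$ a decreasing best response through $(x_0,y_0)$.

\begin{claim}\label{back}
Suppose that $h<M$, that $J'(c_0)>1+M/h$, and that $S(z)(z-x_0)$ is strictly increasing on $[x_0,c_0]$. Let $\kappa>M/h$ be close enough to $M/h$, and set
\[
V(z)=\min\{\kappa(z-x_0),\ 2M+z-y_0\}.
\]
Then there are $\delta>0$ and a $C^1$ function $Y$ on $[x_0-\delta,x_0+\delta]$ with
\[
Y(x_0)=y_0,\qquad Y'<0,\qquad Y'(x_0)=\frac{1+\kappa}{J'(c_0)}-1,
\]
such that, under $u^0$, $\varphi_r(x)=\{\min(Y(x),t_r)\}$ whenever $|x-x_0|\le\delta$ and $y_0<t_r\le y_0+\delta$.
\end{claim}

\begin{proof}
Choose $\eta\in(0,h)$ with $J'>0$ on $[c_0-\eta,c_0+\eta]$. For $\kappa$ close to $M/h$, the hypotheses give $1+\kappa<J'(c_0)$ and $\kappa S(c_0-\eta)(h-\eta)<MS_0$.

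Since $h<M$, we have $V(x)=\kappa(x-x_0)$ for $x$ near $x_0$. The gain of $r$ from a cutpoint $z\in[x,(x+t_r)/2]$ is then the smaller of
\begin{align*}
G_1(z)&=2\kappa S(z)(z-x),\\
G_2(z)&=S(z)\bigl[2M+2(z-c_0)-(1+\kappa)(x-x_0)\bigr].
\end{align*}
We have $G_2'(z)=f(z)\bigl[(1+\kappa)(x-x_0)-2(J(z)-J(c_0))\bigr]$. For $x$ near $x_0$ the bracket has a unique zero $Z(x)$ in $(c_0-\eta,c_0+\eta)$. The function $Z$ is $C^1$, with $Z(x_0)=c_0$ and $Z'(x_0)=(1+\kappa)/(2J'(c_0))$. So for small $\delta$, the unique maximizer of $G_2$ on $[c_0-\eta,(x+t_r)/2]$ is $z^*=\min\{Z(x),(x+t_r)/2\}$.

As $\delta\to0$, uniformly in the admissible $x$ and $t_r$, we have $z^*\to c_0$ and
\begin{gather*}
G_2(z^*)\to2MS_0,\qquad G_1(z^*)\to2\kappa hS_0>2MS_0,\\
\max_{[x,\,c_0-\eta]}G_1\to2\kappa S(c_0-\eta)(h-\eta)<2MS_0.
\end{gather*}
Hence, for small $\delta$, $z^*$ is the unique maximizer of $\min\{G_1,G_2\}$ on $[x,(x+t_r)/2]$. By the mirror image of Lemma \ref{basic}(i), no other cutpoints need be considered. Take $Y(x)=2Z(x)-x$.
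\end{proof}

\begin{proof}[Proof of Theorem \ref{exact}(a)]
Regularity is sufficient by Proposition \ref{exist}. Suppose that $F$ is not regular, so that the open set $O=\{J'<0\}\cup\{K'<0\}$ is nonempty. By Claim \ref{embed}, it is enough to find $L$, $V$, $t_l$ and $t_r$ for which $u^0$ has no equilibrium.

\emph{Step 1: the choice of $c_0$ and $h$.} We use the perturbation device of Ekeland (1974). Let $c_*$ minimize the coercive function $1/f(z)+|z|/2$ on $\overline O$, and let $H=FS/f$. For $z\in\overline O$ with $|z-c_*|\le2H(c_*)$,
\[
\frac1{f(z)}\ge\frac1{f(c_*)}-\frac{|z-c_*|}{2}\ge\frac{1-F(c_*)S(c_*)}{f(c_*)}>\frac{\max\{F(c_*),S(c_*)\}}{f(c_*)}.
\]
Take $c_0\in O$ close to $c_*$, and let $h=H(c_0)$. By continuity,
\begin{equation}\label{bound}
\max\{F_0,S_0\}\,f(z)<f_0\qquad\text{for all }z\in\overline O\cap[x_0,y_0].
\end{equation}

Let $w$ be the smallest maximizer of $f/F^2=-(1/F)'$ on $[c_0,y_0]$. Either $w=c_0$, or $w$ is a limit of points at which $(1/F)''<0$. In both cases $w\in\overline O$. By \eqref{bound}, on $[c_0,y_0]$ we have
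\[
\frac f{F^2}\le\frac{f(w)}{F_0^2}<\frac{f_0}{S_0F_0^2}=\frac1{hF_0}.
\]
Integrating from $c_0$ gives, for $c_0\le z<y_0$,
\[
\frac1{F(z)}\ge\frac{y_0-z}{hF_0}>(y_0-z)\frac{f(z)}{F(z)^2}.
\]
So $F(z)(y_0-z)$ is strictly decreasing on $[c_0,y_0]$. Symmetrically, $S(z)(z-x_0)$ is strictly increasing on $[x_0,c_0]$.

By reflection we may assume that $K'(c_0)<0$. Then \eqref{ident} gives $J'(c_0)>2/F_0>1+1/F_0=1+M/h$. Also $h<\min\{M,N\}$. Take $V$, $Y$ and $\delta$ from Claim \ref{back}.

\emph{Step 2: a jump in $l$'s best response.} The function $W(z)=F(z)(N+c_0-z)$ has derivative $f(z)(K(c_0)-K(z))$. Near $c_0$ it is therefore strictly decreasing to the left of $c_0$ and strictly increasing to the right. Choose $c_1<c_0<c_2<y_0$ in this neighborhood with $W(c_1)=W(c_2)$, so close to $c_0$ that $x_i=2c_i-y_0$ lies in $(x_0-\delta,x_0+\delta)$ for $i=1,2$. Put
\[
t_l=x_1,\qquad \lambda=\frac{N+c_0-c_2}{y_0-c_2}>1,\qquad L(z)=\max\{z-x_0-2N,\ \lambda(z-y_0)\}.
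\]
Against $y_0$, the gain of $l$ from cutpoint $z$ is $2W(z)$ on $[c_1,c_2]$, and $2\lambda F(z)(y_0-z)$ on $[c_2,y_0]$. By Step 1, $\varphi_l(y_0)=\{x_1,x_2\}$.

Choose $t_r\in(y_0,y_0+\delta]$ so close to $y_0$ that $t_r-y_0<x_2-x_0$ and that $\varphi_l(y)\subset(x_0-\delta,x_0+\delta)$ for all $y\in[y_0,t_r]$. This is possible by upper hemicontinuity.

\emph{Step 3: there is no equilibrium.} Suppose that $(x,y)$ is one. The unique best response of $r$ to $x_1$ exceeds $y_0$, so its cutpoint exceeds $c_1$. Since $x\ge x_1$, Lemma \ref{cut} gives $c>c_1$. Since $x_1\in\varphi_l(y_0)$, the same lemma then gives $y\ge y_0$.

Next, $c\ge c_2$. If $y=y_0$ this is because $c\in\{c_1,c_2\}$, and if $y>y_0$ it follows from Lemma \ref{cut}. Thus $x=2c-y\ge x_2-(t_r-y_0)>x_0$. Also $x<x_0+\delta$ by the choice of $t_r$. Claim \ref{back} now gives $y=Y(x)<y_0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{exact}(b)]
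By reflection we may assume that $\Lambda''(c_0)>0$ for some $c_0<\mu$. Then $N<M$, and \eqref{ident} gives $J'(c_0)>1/F_0=1+M/N$. Take $h<N$ so close to $N$ that $J'(c_0)>1+M/h$. The derivative of $S(z)(z-x_0)$ is $f(z)(x_0-J(z))$. It is positive for $z\le c_0$, because regularity gives $J(z)\le c_0-M<x_0$. So Claim \ref{back} applies.

The derivative of $x\mapsto\pi(x,Y(x))$ at $x_0$ is
\[
F_0-hf_0+(S_0-hf_0)\left(\frac{1+\kappa}{J'(c_0)}-1\right).
\]
As $h\to N$ and $\kappa-M/h\to0$, it tends to
\[
(S_0-F_0)\left(\frac1{F_0J'(c_0)}-1\right)<0.
\]
Fix $h$ and $\kappa$ for which it is negative.

Let $L(z)=z$. The gain of $l$ from cutpoint $z$ against $y$ is $2F(z)(y-z)$, with derivative $2f(z)(y-K(z))$. Now $K$ is nondecreasing and $K(c_0)=c_0+N>y_0$. So, after reducing $\delta$ if necessary, $\varphi_l(y)=\{t_l\}$ whenever $|t_l-x_0|\le\delta$ and $|y-y_0|\le\delta$.

Set $t_r=y_0+\delta$. For $t_l$ close to $x_0$ we have $|Y(t_l)-y_0|<\delta$, so $(t_l,Y(t_l))$ is an equilibrium for $u^0$. Any other equilibrium would have $x>t_l$, and hence $Y(t_l)\le y\le t_r$ by Claim \ref{chain}. But then $\varphi_l(y)=\{t_l\}$, a contradiction. So the equilibrium is unique, and its expected policy is strictly decreasing in $t_l$ near $x_0$.

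Fix two such values $t_l<t_l'$. For $\varepsilon>0$ both games have equilibria, since $F$ is regular. By Claim \ref{embed}, as $\varepsilon\downarrow0$ all of them approach the respective equilibria for $u^0$. So $u^\varepsilon$ has the required property for small $\varepsilon$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{quad}]
An equilibrium exists by Proposition \ref{exist}. As functions of the cutpoint, the gains are $4(y-c)F(c)(c-t_l)$ and $4(c-x)S(c)(t_r-c)$. Since $f>0$, each candidate gains from a small move from the ideal policy toward the opponent. So every equilibrium satisfies \eqref{foc}. Its cutpoint is therefore a zero in $(t_l,t_r)$ of
\[
\Theta(c)=\frac fF+\frac1{c-t_l}-\frac fS-\frac1{t_r-c}.
\]

At any such zero, define $h$ by \eqref{foc}, and put $a=hf/F$ and $b=hf/S$. Both lie in $(0,1)$. Since $a=(a+b)S$ and $b=(a+b)F$, \eqref{ident} gives $aK'+bJ'=2(a+b)$. Suppose that $b\le a$, the other case being symmetric. As $K'\ge0$,
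\[
-h^2\Theta'(c)=K'a^2+J'b^2+2-2(a+b)\ge2-2(a+b)(1-b)>2b^2>0.
\]
So $\Theta$ crosses zero only downward, and hence only once. This proves uniqueness. By the implicit function theorem, $\partial c/\partial t_l>0$.

It follows that $\partial\pi/\partial t_l$ has the sign of \eqref{slope}. Every pair $(c,h)$ with $0<h<\min\{F,S\}/f$ solves \eqref{foc} for some $t_l<c<t_r$, and is then the equilibrium for those ideal policies. If $c\ge\mu$, the expression in \eqref{slope} is positive. If $c<\mu$, it is decreasing in $b$, and $b$ ranges over $(0,F/S)$. It is then nonnegative for all $b$ if and only if it is nonnegative at $b=F/S$, that is, if and only if $J'\le2S/F$. Since $J'=2+Sf'/f^2$, this is equivalent to
\[
\left(\frac f{(FS)^2}\right)'=\frac1{(FS)^2}\left(f'-\frac{2f^2(S-F)}{FS}\right)\le0.
\]
By reflection, monotonicity in $t_r$ is equivalent to the opposite inequality above $\mu$. Finally, the displayed derivative is continuous and equals $16f'(\mu)$ at $\mu$, so the two inequalities can both hold only if $f'(\mu)=0$.
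\end{proof}

\end{document}
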